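# All-but-the-Top Revisited: A Simple Proof of the PMI Formula for Asymmetric Word Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Mu and Viswanath (2018) says that, in the RAND-WALK model of text, the pointwise mutual information (PMI) of two words is the inner product of their vectors divided by the dimension, even when the vectors share a mean and some dominating directions. We give a short, self-contained proof. One application of Jensen's inequality controls the partition function and its reciprocal, and one application of the Cauchy–Schwarz inequality removes it from the co-occurrence probability. The proof covers the whole range of asymmetry allowed in the theorem, with optimal dependence of the error on that asymmetry. The printed statement omits an error term and the model's restrictions on the size of the vectors. We restore both, and show that the statement is false without them.

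## 1 Introduction

Many word representations are obtained by factorizing, explicitly or implicitly, a matrix of PMI values. Arora et al. (2016) justify this with a generative model, RAND-WALK, in which isotropic word vectors $v(w)\in\mathbb R^d$ satisfy
$$
{\rm PMI}(w_1,w_2)\approx v(w_1)^\top v(w_2)/d .
$$
Mu and Viswanath (2018) found that trained vectors are not isotropic. Their Theorem A.1 extends the formula to vectors $v(w)=\tilde v(w)+b(w)$, where $\tilde v(w)$ is isotropic and $b(w)$ consists of a mean and $D$ dominating components.

The difficulty lies in the partition function $Z(c)=\sum_w e^{c^\top v(w)}$, which appears in the denominator of every probability. It is not enough to know that $Z(c)$ is nearly constant for most unit vectors $c$, since the remaining ones could dominate an average of $1/Z(c)$.

**Observation** Let $\tilde Z(c)$ be the partition function of the isotropic parts.

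- The ratio $Z(c)/\tilde Z(c)$ is a *weighted average* of the numbers $e^{c^\top b(w)}$.
- The function $y\mapsto y^s$ is convex on $(0,\infty)$ both for $s\ge1$ and for $s<0$.

**Implication** Jensen's inequality bounds a large positive and a large negative power of this ratio in the same line. So $\log Z(c)$ is close to a constant in the sense of exponential moments, and no exceptional set of $c$ has to be treated separately.

**Results** We prove the PMI formula with an error that vanishes for a slow walk in high dimension (Theorem 2.1). The asymmetric part is exactly as general as in Mu and Viswanath (2018). In particular, $D$ may grow with $d$, and $b(w)$ may depend on $\tilde v(w)$ in any way.

Their theorem is printed as an exact limit in the vocabulary size, with no restriction on the lengths of the vectors. Read literally, it is false (Appendix A). We prove the assertion with which they introduce it: the approximate identity of Arora et al. survives under the relaxed geometry.

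**Related Work.** The closest argument is that of Mu and Viswanath (2018, Appendix G). They pass to the limit in $\tilde Z(c)$, bound the effect of each asymmetric direction by chi-square and Chebyshev inequalities, and take a union bound over $2D+1$ events. For the passage to PMI they refer to Arora et al. (2016, Theorem 2.2).

That proof splits the expectation into a good and a bad event. It bounds the bad part separately in two regimes of $d$, using a failure probability of $\exp(-\Omega(\log^2 n))$ for a vocabulary of $n$ words. The failure probability of Mu and Viswanath does not decrease with $n$, so this step does not carry over as written. Bollegala et al. (2018) use the same split for co-occurrences of $k$ words. Khalife et al. (2021) prove concentration of $Z(c)$ under weaker assumptions, for symmetrically distributed random vectors, and show that the error in the PMI formula cannot be exactly zero.

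We keep the overall plan of Arora et al.: replace $Z(c)$ by a constant, then integrate over the sphere. Our Step 1 is a uniform version of the first two steps of Mu and Viswanath. Writing a ratio of partition functions as a weighted average is a standard device of statistical mechanics (Zwanzig, 1954). The spherical estimate (4) follows from a classical series, and appears with the same proof in arXiv:2612.26327, Lemma A.1. Our contribution is the two-sided moment bound of Lemma 3.1 and its use in place of the tail inequalities, the union bound and the analysis of the bad event.

## 2 PMI under Angular Asymmetry

Let $\mathcal V$ be a vocabulary of $n$ words. The dimension $d$ is held fixed when $n\to\infty$.

- **The generative model** (Arora et al., 2016). A discourse vector $c$ emits the word $w$ with probability
$$
p(w\mid c)=\frac{e^{c^\top v(w)}}{Z(c)},\qquad Z(c)=\sum_{w\in\mathcal V}e^{c^\top v(w)} .
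$$
Let $c,c'$ be the discourse vectors at two distinct positions within distance $q$, chosen at random from a window. Then
$$
p(w)=\mathbb E\,p(w\mid c),\qquad p(w_1,w_2)=\mathbb E\,[p(w_1\mid c)\,p(w_2\mid c')],
$$
and ${\rm PMI}(w_1,w_2)=\log\frac{p(w_1,w_2)}{p(w_1)p(w_2)}$. All we assume about the walk is that $c$ and $c'$ are each uniform on the unit sphere, and that
$$
\mathbb E\|c-c'\|^2\le \epsilon^2/d. \tag{1}
$$
The walk of Arora et al. has steps of length at most $\epsilon_2/\sqrt d$, so it satisfies (1) with $\epsilon=q\epsilon_2$.

- **The asymmetric geometry** (Mu and Viswanath, 2018). For a vector $\mu$ and orthonormal vectors $u_1,\dots,u_D$,
$$
v(w)=\tilde v(w)+b(w),\qquad b(w)=\mu+\sum_{i=1}^D\alpha_i(w)u_i,\qquad |\alpha_i(w)|\le A. \tag{2}
$$
The vectors $\tilde v(w)$ are *statistically isotropic*: as $n\to\infty$, the fraction of them in any rectangle tends to the mass of that rectangle under a rotation-invariant probability density $f$.

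- **The size of the vectors.** Fix a constant $K\ge1$. We assume either one of the following, and define $\rho$ accordingly.

  **(a)** For all large $n$, $\frac1n\sum_w e^{\|\tilde v(w)\|^2/d}\le K$. Put $\rho=\|\mu\|+A\sqrt D$.

  **(b)** For $w$ uniform in $\mathcal V$, the variables $e^{\|\tilde v(w)\|}$ are uniformly integrable as $n\to\infty$. Put $\rho=\|\mu\|+AD$.

Condition (a) expresses the standing assumption of RAND-WALK that word vectors have length $O(\sqrt d)$. It holds with $K=e^{\kappa^2}$ if every $\|\tilde v(w)\|\le\kappa\sqrt d$. It also holds almost surely, with $K=2e^{2\kappa^2}$, under the prior of Arora et al., a standard Gaussian vector times a scalar bounded by $\kappa$. Indeed, each summand then has mean at most $(1-2\kappa^2/d)^{-d/2}\le e^{2\kappa^2}$, for $d\ge4\kappa^2$. Condition (b) allows $f$ to have any scale and restricts only the tails.

**Mathematical Contribution** Throughout, the constants in $O(\cdot)$ depend only on $K$.

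**Theorem 2.1.** *In the setting above, suppose that*
$$
\delta=\frac{\rho}{\sqrt d}+\epsilon+\frac1d
$$
*is at most a sufficiently small constant depending only on $K$. Then for all large $n$, and all words with $\|v(w_1)\|^2,\|v(w_2)\|^2\le Kd$,*
$$
{\rm PMI}(w_1,w_2)=\frac{v(w_1)^\top v(w_2)}{d}+O(\delta). \tag{3}
$$

Mu and Viswanath assume that $\mu$ is bounded and $DA^2=o(d)$. In case (a) this gives $\rho=o(\sqrt d)$. For a slow walk, meaning $\epsilon=o(1)$, we obtain their conclusion in the form
$$
\lim_{d\to\infty}\ \limsup_{n\to\infty}\ \left|{\rm PMI}(w_1,w_2)-\frac{v(w_1)^\top v(w_2)}{d}\right|=0 .
$$
Case (b) gives the same conclusion at any scale of $f$ when $AD=o(\sqrt d)$. For bounded $D$ this is again their condition $DA^2=o(d)$.

## 3 Proof of Theorem 2.1

We first record an estimate for $M(x)=\mathbb E\,e^{c^\top x}$. With $a=\|x\|^2/(2d)$,
$$
(1-a^2/d)\,e^a\ \le\ M(x)=\sum_{k\ge0}\frac{a^k}{k!}\prod_{j=0}^{k-1}\frac1{1+2j/d}\ \le\ e^a . \tag{4}
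$$
To get the series, write a standard Gaussian vector as $g=\|g\|c$, with independent factors. The odd moments of $c^\top x$ vanish, and
$$
\mathbb E(c^\top x)^{2k}=\frac{\mathbb E(g^\top x)^{2k}}{\mathbb E\|g\|^{2k}}=\frac{(2k-1)!!\,\|x\|^{2k}}{d(d+2)\cdots(d+2k-2)} .
$$
The two inequalities hold because the product in (4) lies between $1-k(k-1)/d$ and $1$.

The geometry of the vocabulary enters only through the following lemma.

**Lemma 3.1.** *Let $\delta\le1$. For all large $n$ there is a number $Z>0$ such that $Y(c)=\log(Z(c)/Z)$ satisfies*
$$
\mathbb E\,e^{|Y(c)|/\delta}=O(1).
$$

### 3.1 Proof of Lemma 3.1

**Step 1:** for all large $n$ there is a number $Z\ge n$ such that $\tilde Z(c)=\sum_w e^{c^\top\tilde v(w)}$ satisfies
$$
e^{-\delta}Z\le\tilde Z(c)\le e^{\delta}Z\qquad\text{for every unit vector }c. \tag{5}
$$

*Proof.* We use two textbook facts (Billingsley, 1999, §§2–3). Convergence on rectangles to a probability density implies convergence in distribution. Uniformly integrable variables that converge in distribution have means converging to the finite mean of the limit.

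Let $X_n=\tilde v(w)$ for $w$ uniform in $\mathcal V$, so that $X_n$ converges in distribution to $X\sim f$. The variables $e^{\|X_n\|}$ are uniformly integrable. This is assumed in (b), and holds in (a) because $e^r/e^{r^2/d}\to0$ as $r\to\infty$. Hence, along any subsequence and for any unit vectors $c_n\to c$,
$$
\tilde Z(c_n)/n=\mathbb E\,e^{c_n^\top X_n}\ \longrightarrow\ \mathbb E\,e^{c^\top X}=:Z_0 .
$$
By rotation invariance, $Z_0$ does not depend on $c$, and $Z_0=\mathbb E\cosh(c^\top X)\ge1$. Since the sphere is compact, $\tilde Z/n\to Z_0$ uniformly on it. Take $Z=nZ_0$. ∎

**Step 2:** for this $Z$ and for both $s=1/\delta$ and $s=-1/\delta$, we have $\mathbb E\,e^{sY(c)}=O(1)$. Adding the two bounds gives the lemma.

*Proof.* By (2),
$$
\frac{Z(c)}{\tilde Z(c)}=\sum_w\frac{e^{c^\top\tilde v(w)}}{\tilde Z(c)}\;e^{c^\top b(w)}, \tag{6}
$$
and the weights sum to one. The function $y^s$ is convex, so (5) and Jensen's inequality give
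$$
e^{sY(c)}\le e\left(\frac{Z(c)}{\tilde Z(c)}\right)^{s}\le e\sum_w\frac{e^{c^\top\tilde v(w)}}{\tilde Z(c)}\,e^{s\,c^\top b(w)}\le\frac{e^2}{n}\sum_w e^{c^\top(\tilde v(w)+s\,b(w))}.
$$
In case (a), $\|s\,b(w)\|\le\rho/\delta\le\sqrt d$, so $\|\tilde v(w)+s\,b(w)\|^2\le2\|\tilde v(w)\|^2+2d$. Averaging over $c$ by (4),
$$
\mathbb E\,e^{sY(c)}\le\frac{e^2}{n}\sum_w e^{\|\tilde v(w)\|^2/d+1}\le e^3K .
$$

In case (b), (5) and (6) give $|Y(c)|\le\delta+S$, where $S=|c^\top\mu|+A\sum_i|c^\top u_i|$. Now $S$ is a convex combination of variables $\rho|c^\top u|$ with $\|u\|=1$. By (4), each of them satisfies $\mathbb E\,e^{\rho|c^\top u|/\delta}\le2M(\rho u/\delta)\le2\sqrt e$. Convexity of the exponential gives $\mathbb E\,e^{sY(c)}\le2e^{3/2}$. ∎

### 3.2 Proof of Theorem 2.1

Assume $\delta\le1/8$. Write $v_i=v(w_i)$ and $x=v_1+v_2$. By the definition of $Y$,
$$
Z^2p(w_1,w_2)=\mathbb E\,e^{c^\top x+W},\qquad W=(c'-c)^\top v_2-Y(c)-Y(c').
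$$
Since $y^2\le2e^{|y|}$, Lemma 3.1 gives $\|Y\|_{L^2}=O(\delta)$. Together with (1), this yields
$$
\|W\|_{L^2}\le\sqrt K\,\epsilon+2\|Y\|_{L^2}=O(\delta).
$$

Next, $e^{c^\top x+W}$ is the product of $e^{c^\top v_1}$, $e^{c'^\top v_2}$, $e^{-Y(c)}$ and $e^{-Y(c')}$. Each factor has $L^8$ norm $O(1)$, by (4) or Lemma 3.1. By Hölder's inequality the product has $L^2$ norm $O(1)$, and by (4) so does $e^{c^\top x}$.

The inequality $|e^y-e^z|\le|y-z|(e^y+e^z)$ and Cauchy–Schwarz now give
$$
\left|Z^2p(w_1,w_2)-M(x)\right|\le\|W\|_{L^2}\left\|e^{c^\top x+W}+e^{c^\top x}\right\|_{L^2}=O(\delta).
$$
By (4), $M(x)=e^{\|x\|^2/(2d)}(1+O(1/d))$, and the exponential is at least $1$. For small $\delta$ we may therefore take logarithms:
$$
\log p(w_1,w_2)=\frac{\|v_1+v_2\|^2}{2d}-2\log Z+O(\delta). \tag{7}
$$
The same computation with $x=v_i$ and $W=-Y(c)$ gives
$$
\log p(w_i)=\frac{\|v_i\|^2}{2d}-\log Z+O(\delta). \tag{8}
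$$
Subtracting (8) for $i=1,2$ from (7) proves (3). ∎

**Discussion** Statistical isotropy and the limit in $n$ were used only to obtain (5). Mu and Viswanath measure isotropy by the ratio of the smallest to the largest value of the partition function on the sphere. Let $I=\min\tilde Z/\max\tilde Z$ be this measure for the vectors $\tilde v(w)$. If $\log(1/I)$ is added to $\delta$, then (5) holds with $Z=\max\tilde Z\ge\mathbb E\tilde Z(c)\ge n$. With this change, Theorem 2.1 holds for a single finite vocabulary, with no limit taken.

## 4 Conclusion

A mean vector and a few dominating directions multiply the partition function by a weighted average of exponentials. Convexity bounds the positive and negative moments of that average together, and this is all that the PMI formula requires. Appendix A shows that the error term and the size conditions cannot be deleted, and that in case (a) the term $\rho/\sqrt d$ has the right order.

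## Appendix A: Role of the Conditions

The examples below are not used in the proof. In each of them $c'=c$, which meets every bound on the step length. The vectors $\tilde v(w)$ form a sequence equidistributed in the ball of radius $R$ about the origin, with $o(n)$ further words inserted. Such insertions preserve statistical isotropy. We take $R=1$ unless stated otherwise. We write $e_i$ for the coordinate vectors, $c_i$ for the coordinates of $c$, and $v_i=v(w_i)$.

In each example $Z(c)/(nZ_0)$ is bounded away from zero and converges almost everywhere to some $h(c)\in(0,\infty]$. By bounded convergence,
$$
\lim_{n\to\infty}{\rm PMI}(w_1,w_2)=\log\frac{\mathbb E[e^{c^\top(v_1+v_2)}h^{-2}]}{\mathbb E[e^{c^\top v_1}h^{-1}]\ \mathbb E[e^{c^\top v_2}h^{-1}]} . \tag{9}
$$

**The limit is not exact, and the two words cannot be arbitrarily long.** Take $b=0$ and $v_1=-v_2=x\ne0$. Then $h=1$, and (9) equals $-2\log M(x)$. This is strictly larger than $v_1^\top v_2/d=-\|x\|^2/d$, because the term $k=2$ makes the upper bound in (4) strict. Since $M(x)\le e^{\|x\|}$, the difference is also at least $\|x\|^2/d-2\|x\|$, which is unbounded in $x$.

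**Statistical isotropy does not control outliers.** Take $b=0$ and $v_1=v_2=0$. At each position $2^j$ of the word list, $j\ge2$, insert a word with vector $2^je_1$. If $c_1>0$, then $Z(c)\ge e^{nc_1/2}$ for $n\ge4$, so $h(c)=\infty$. If $c_1<0$, these words add at most $\log_2n$ to $Z(c)$, so $h(c)=1$. Thus (9) equals $\log2$ in every dimension, although $v_1^\top v_2=0$.

**At an arbitrary scale, $DA^2=o(d)$ is not enough.** Take $\mu=0$, $D=d$, $u_i=e_i$, $A=d^{-1/2}$ and
$$
\alpha_i(w)=A\,{\rm sgn}(e_1^\top\tilde v(w))\,{\rm sgn}(e_i^\top\tilde v(w)),
$$
with ${\rm sgn}(0)=0$. Let $\tilde v(w_1)=\tilde v(w_2)=0$, so that $v_1=v_2=0$. Condition (b) holds for every $R$, with $DA^2=1$ and $AD=\sqrt d$.

By (6), $h(c)\in[1/e,e]$ is the mean of $e^{c^\top b}$ when $y=\tilde v/R$ has density proportional to $e^{Rc^\top y}$ on the unit ball. As $R\to\infty$, this law concentrates at $c$. So for $c$ with no zero coordinate,
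$$
h(c)\to\exp\Big({\rm sgn}(c_1)\,d^{-1/2}\sum_i|c_i|\Big).
$$
Writing $c=g/\|g\|$, the law of large numbers shows that $d^{-1/2}\sum_i|c_i|\to\beta=\sqrt{2/\pi}$ in probability as $d\to\infty$. If $R$ grows fast enough with $d$, then (9) tends to
$$
\log\frac{\cosh2\beta}{\cosh^2\beta}=\log(1+\tanh^2\beta)>0,
$$
although $v_1^\top v_2=0$. Hence in case (b) the requirement $AD=o(\sqrt d)$ cannot be relaxed to $AD=O(\sqrt d)$, even when $DA^2$ is bounded.

**The term $\rho/\sqrt d$ is optimal in case (a).** Let every $\alpha_i(w)$ equal $A>0$, and let $\mu$ be a nonnegative multiple of $\sum_iu_i$. Then $b(w)$ is a constant vector $b$ of length $\rho$, and $h(c)=e^{c^\top b}$. Take $v_1=b$ and $v_2=\sqrt d\,b/\rho$. Then (9) equals $0$, whereas $v_1^\top v_2/d=\rho/\sqrt d$.
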